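# Two and Three Shot Comparators in Inductive Inference: The Remaining Cases and the Oracles They Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparator for a class of recursively enumerable (r.e.) languages decides in the limit whether two indices of members of the class describe the same language. Gao, Jain, Stephan, and Zeugmann classified the forms of learnability from positive data that follow from a comparator with a bounded number of shots, and they left two cases open. We settle both and sharpen the neighbouring results. Every r.e. class with a 2-shot comparator is *behaviourally correctly* learnable without an oracle. If the class has a one-one numbering, then it is *conservatively* learnable. In contrast, some one-one r.e. class with a 3-shot comparator is not behaviourally correctly learnable, even if any fixed number of anomalies is permitted. Permitting finitely many anomalies always suffices for such classes.

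We also study the oracles needed. An oracle makes all 2-shot comparable r.e. classes explanatorily learnable if and only if it computes the halting problem, and the same holds for the 3-shot comparable one-one r.e. classes. For behaviourally correct learning of the latter classes a single *low* oracle suffices, although no incomplete r.e. oracle does.

## 1. Introduction

In Gold's [10] model of inductive inference, a learner reads a listing of an unknown language, called a *text*, and keeps proposing grammars for it. *Explanatory learning* (Ex) asks the proposals to converge to one correct grammar. *Behaviourally correct learning* (BC) asks only that almost all of them be correct (see Case and Lynes [4]). A *conservative* learner gives up a grammar only when the data contradict it (see Angluin [1]). Jain et al. [12] give an account of these models.

It is natural to ask whether the ability to process grammars for the members of a class yields the ability to learn the class. This question was first studied for *standardisers*, which map all indices of an object to a common one (see Kinber [16], Freivald and Wiehagen [7], and Jain and Sharma [13]). Gao, Jain, Stephan, and Zeugmann [8] added *verifiers*, which test an index against a text, and *comparators*, which test two indices against each other. They bounded the number of answers, or *shots*, of each device. Their main result is a table of the resulting learnability of indexed families, one-one r.e. classes, and r.e. classes.

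Two entries of that table are marked as open, and both concern comparators. Is every 2-shot comparable one-one r.e. class conservatively learnable? Is every 3-shot comparable one-one r.e. class behaviourally correctly learnable? We know of no later solution to either problem. Moreover, the only learner given in [8] for arbitrary 2-shot comparable r.e. classes uses the halting problem $K$ as an oracle.

We remove this oracle by showing that all 2-shot comparable r.e. classes are BC-learnable. The first open problem then has a positive answer, by a known normal form for learners. The second has a negative answer. Our counterexample consists of an indexed family and one further r.e. set, whereas 3-shot comparable indexed families are even Ex-learnable [8, Theorem 9]. We also show that the oracle $K$ in Theorems 8 and 10 of [8] is the weakest possible for explanatory learning. For behaviourally correct learning, the oracle in the latter theorem can be replaced by a low one.

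Table 1 shows the completed classification for comparators. Entries in bold are proved here, and the others are from [8]. "Fin" stands for learning with a single conjecture, and "None" means that some class of the given type is not BC-learnable with any oracle. The remaining notation is explained in Section 3.

| Shots | Indexed | One-One R.E. | R.E. |
|---|---|---|---|
| 1 | Fin | Fin | Fin |
| 2 | ConsvEx | **ConsvEx** (Thm 2) | **BC** (Thm 1); not Ex; **Ex[A] iff K ≤_T A** (Cor 2) |
| 3 | Ex; not ConsvEx | **Not BC** (Thm 3, Cor 1); **BC\*** (Thm 5); **Ex[A] iff K ≤_T A** (Cor 2); **BC[A] for one low A** (Thm 6) | None |
| 4 and more | None | None | None |

*Table 1: Learnability guaranteed by a comparator*

Several of our tools have predecessors. Self-referential indices that switch between languages are used throughout [8] and by Hoyrup and Rojas [11]. Our counterexamples prevent certain languages from having small indices. This is a counting version of the Kolmogorov complexity argument in [8, Theorem 2], and the idea goes back to an example of Friedberg (see [11]). The use of tell-tale sets for r.e. classes and for BC-learning was studied by de Jongh and Kanazawa [5] and by Baliga, Case, and Jain [2]. Stephan and Terwijn [19] determined the Turing degrees of universal learners that receive other kinds of additional information.

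Sections 2 and 3 fix the notation and recall the models and the known facts that we use. Section 4 contains the results and proofs, and Section 5 lists some open problems.

## 2. Preliminaries

For recursion theory we refer to Rogers [18]. Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial recursive functions on $\mathbb N=\{0,1,\ldots\}$. Let $W_e$ be the domain of $\varphi_e$, and let $W_{e,s}$ be the finite part of $W_e$ enumerated within $s$ steps. The symbols $\downarrow$ and $\uparrow$ denote convergence and divergence, and $K=\{e:\varphi_e(e)\downarrow\}$. We use Cantor's pairing function, which satisfies $\langle n,s\rangle\ge s$. To compute a finite set means to compute a complete list of its elements.

Turing reducibility is written $\le_T$. An oracle $A$ is *low* if its jump satisfies $A'\le_T K$. A total function $f$ is *diagonally non-recursive* if $f(n)\ne\varphi_n(n)$ whenever $\varphi_n(n)\downarrow$. No such function is recursive. By Arslanov's completeness criterion, an r.e. set that computes such a function also computes $K$ (see Jockusch et al. [14]).

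For a finite or infinite sequence $\sigma$ of numbers and pause symbols $\#$, let $\mathrm{content}(\sigma)$ be the set of numbers in $\sigma$. A finite sequence is *over* $L$ if its content is a subset of $L$. Concatenation is written $\sigma\tau$.

A *numbering* of a class $\mathcal L$ is a sequence $L_i=W_{h(i)}$, with $h$ recursive, such that $\mathcal L=\{L_i:i\in\mathbb N\}$. We put $L_{i,s}=W_{h(i),s}$. A class is *r.e.* if it has a numbering, and *1–1 r.e.* if it has a numbering without repetitions. It is an *indexed family* if it has a numbering for which $x\in L_i$ is decidable in $x$ and $i$. A class is *inclusion-free* if no member is a proper subset of another.

## 3. Learnability

A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its initial segment of length $n$. A *learner* is a recursive map from finite sequences to $\mathbb N\cup\{?\}$. We read $W_?$ as the empty set.

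**Definition 1.** *Let $M$ be a learner and $\mathcal L$ a class. Each of the following conditions is required for all $L\in\mathcal L$ and all texts $T$ for $L$.*

1. *$M$ Ex-learns $\mathcal L$ if $M(T[n])$ converges to an index of $L$.*
2. *$M$ ConsvEx-learns $\mathcal L$ if, in addition, it abandons a conjecture $e$ on $T[n]$ only if $\mathrm{content}(T[n])\not\subseteq W_e$.*
3. *For $a\in\mathbb N$, $M$ BC$^a$-learns $\mathcal L$ if, for almost all $n$, the sets $W_{M(T[n])}$ and $L$ differ in at most $a$ elements. We write BC for BC$^0$.*
4. *$M$ BC$^*$-learns $\mathcal L$ if, for almost all $n$, these two sets differ in finitely many elements.*

The suffix $[A]$ means that the learner may use the oracle $A$. Its conjectures remain ordinary indices, without access to $A$.

**Definition 2** (Gao et al. [8]). *A pair $(x,y)$ is* legal *for $\mathcal L$ if $W_x,W_y\in\mathcal L$. An* $n$-shot comparator *for $\mathcal L$ is an algorithm that, on each legal pair, issues at least one and at most $n$ answers "yes" or "no" in the course of a possibly infinite computation. Its last answer must be "yes" if and only if $W_x=W_y$.*

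This is the definition of [8] with abstentions and repeated outputs suppressed.

**Definition 3** (Angluin [1]). *A* tell-tale *for $L\in\mathcal L$ is a finite set $E\subseteq L$ such that no $L'\in\mathcal L$ satisfies $E\subseteq L'\subsetneq L$. A numbering of $\mathcal L$* has r.e. tell-tales *if there are uniformly r.e. sets $E_i$ such that each $E_i$ is a tell-tale for $L_i$.*

We use three known results. The first provides *locking sequences* and holds for learners with any oracle.

**Proposition 1** (Blum and Blum [3]; see also [12]). *If $M$ BC-learns $L$, then there is a $\sigma$ over $L$ such that $W_{M(\sigma\tau)}=L$ for all $\tau$ over $L$. If $M$ Ex-learns $L$, then $\sigma$ can be chosen so that also $M(\sigma\tau)=M(\sigma)$ for all these $\tau$.*

**Proposition 2** (Kötzing and Palenta [17]; see also [9, Observation 35]). *Suppose that $\mathcal L$ has an Ex-learner that never conjectures a proper superset of $L$ on a text for $L\in\mathcal L$. Then $\mathcal L$ is ConsvEx-learnable.*

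**Proposition 3** (Gao et al. [8, Propositions 4 and 6, Theorems 8 and 10]).

- *(a) Every 2-shot comparable class is inclusion-free.*
- *(b) Every one-one numbering of a 3-shot comparable class has r.e. tell-tales.*
- *(c) All 2-shot comparable r.e. classes and all 3-shot comparable 1–1 r.e. classes are ConsvEx$[K]$-learnable.*

## 4. Comparability with Two and Three Shots

We begin with two shots. In Lemmas 1 and 2, $L_i=W_{h(i)}$ is a numbering of a class with a 2-shot comparator $F$.

The learner in [8, Theorem 5] relies on the fact that, in a one-one numbering, different numbers name different languages. In a general numbering, inequality of languages need not be r.e. The first lemma extracts an r.e. part of it that is large enough for our purpose.

**Lemma 1.** *From $j$ and $i$ one can compute a finite set $Y_{j,i}\subseteq L_j$ such that the relation*
$$\Delta=\{(j,i):Y_{j,i}\subseteq L_i\text{ and }L_j\ne L_i\}$$
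*is r.e.*

*Proof.* The recursion theorem with parameters gives an index $y=y(j,i)$ that behaves as follows. The set $W_y$ copies $L_j$ until $F$ answers "yes" on $(y,h(j))$. Let $Y_{j,i}$ be the set enumerated so far. Then $W_y$ waits until $Y_{j,i}\subseteq L_i$ is observed, and from then on it copies $L_i$.

The answer "yes" must occur, since otherwise $W_y=L_j$ and $F$ fails on a legal pair. So $Y_{j,i}$ is always defined.

If $Y_{j,i}\subseteq L_i$, then $W_y=L_i$ and the pair $(y,h(j))$ is legal. A "no" after the "yes" would be the last answer, so it occurs if and only if $L_i\ne L_j$. Hence $(j,i)\in\Delta$ if and only if $Y_{j,i}\subseteq L_i$ and such a "no" occurs. This condition is r.e. ∎

**Lemma 2.** *There are partial recursive assignments of finite sets $S_{j,i}\subseteq L_j$ and $R_i\subseteq L_i$ with the following properties.*

- *(a) If $L_j\ne L_i$, then $S_{j,i}$ is defined.*
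- *(b) If $S_{j,i}$ is defined and $S_{j,i}\subseteq L_i$, then $R_i$ is defined.*
- *(c) If $S_{j,i}$ and $R_i$ are defined, $S_{j,i}\subseteq L_i$, and $R_i\subseteq L_j$, then $L_j=L_i$.*

*Proof.* Use the recursion theorem with parameters to obtain indices $z=z(j,i)$ as in Algorithm 1. It is Algorithm 2 of [8], with $\Delta$ in place of inequality of numbers.

> **Algorithm 1: Enumeration of $W_z$ for $z=z(j,i)$**
>
> (i) Copy $L_j$ until $F$ answers "no" on $(z,h(i))$. Call the set enumerated so far $N_{j,i}$.
>
> (ii) Wait until $N_{j,i}\subseteq L_i$ is observed.
>
> (iii) Copy $L_i$ until $F$ gives a later answer "yes" on $(z,h(i))$. Call the set enumerated so far $R_{j,i}$.
>
> (iv) Search for a $k$ with $(k,i)\in\Delta$ and $R_{j,i}\subseteq L_k$. If one is found, copy $L_k$ forever.

If Step (i) never ends, then $W_z=L_j$ and $F$ never answers "no", so $L_j=L_i$. If Step (iii) is reached, then it ends. Otherwise $W_z=L_i$, and the last answer of $F$ would wrongly be "no". Note that $R_{j,i}\subseteq L_i$.

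The search in Step (iv) never succeeds. If it did, then $W_z=L_k\ne L_i$. On the legal pair $(z,h(i))$, the answers "no" and "yes" would then have to be followed by another "no".

Put $S_{j,i}=N_{j,i}\cup Y_{j,i}$ whenever $N_{j,i}$ is defined. Let $R_i$ be the first set $R_{j',i}$ found by dovetailing over all $j'$. Then (a) and (b) hold.

For (c), suppose that its hypotheses hold but $L_j\ne L_i$. Since $Y_{j,i}\subseteq L_i$, we have $(j,i)\in\Delta$. Thus $k=j$ satisfies the search in Step (iv) for the index $z(j',i)$ that supplied $R_i$. This is impossible. ∎

**Theorem 1.** *Every 2-shot comparable r.e. class is BC-learnable. Given any numbering $L_i=W_{h(i)}$ of the class, the learner can be chosen to output only indices of the form $h(i)$.*

*Proof.* On input $T[n]$, let $D_n=\mathrm{content}(T[n])$. Call $j\le n$ *admissible* if the following hold for every $i<j$.

1. The set $S_{j,i}$ is computed within $n$ steps, and $S_{j,i}\subseteq D_n$.
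2. If $R_i$ is computed within $n$ steps and $R_i\subseteq D_n$, then $R_i\subseteq L_{j,n}$.

Admissibility is decidable, and $0$ is always admissible. The learner outputs $h(j)$ for the *largest* admissible $j$.

Let $T$ be a text for a member $L$ of the class, and let $m$ be least with $L_m=L$. For each $i<m$, the set $S_{m,i}$ is defined by Lemma 2(a) and is contained in $L$. Also, if $R_i$ is defined and contained in $L$, then $R_i\subseteq L_{m,n}$ for almost all $n$. So $m$ is admissible for almost all $n$.

It remains to consider admissible numbers $j>m$. For such a $j$, Condition 1 gives $S_{j,m}\subseteq L_m$. If $R_m$ is undefined, then Lemma 2(b) shows that no such $j$ ever occurs. If $R_m$ is defined, then from some $n_0$ on it has been computed and is contained in $D_n$. For $n\ge n_0$, every admissible $j>m$ satisfies $R_m\subseteq L_j$ by Condition 2, and hence $L_j=L$ by Lemma 2(c).

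In both cases almost all conjectures are correct. ∎

The first open problem of [8] now has a short solution.

**Theorem 2.** *Every 2-shot comparable 1–1 r.e. class is ConsvEx-learnable.*

*Proof.* Apply Theorem 1 to a one-one numbering. Only one of the indices $h(i)$ is correct for the target, so the learner is an Ex-learner. All its conjectures describe members of the class, which is inclusion-free by Proposition 3(a). Hence Proposition 2 applies. ∎

The learner of [8, Theorem 5] would serve equally well in this proof, since it also conjectures only members of the class.

We turn to the negative results, which share the following set-up. Consider the pairs $q=(g,k)$ with $k\le g$, and call $g$ the *level* of $q$. By a recursive bijection, divide $\mathbb N$ into *markers* $c_0,c_1,\ldots$ and infinite *columns* $B_q=\{b_{q,0},b_{q,1},\ldots\}$, one for each pair $q$. For $g=\langle n,s\rangle$ let $\psi(g)=\varphi_n(n)$.

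An index $x$ *selects* a pair $q$ of level $g$ if $x<g$ and the first element that $W_x$ enumerates from the columns of level $g$ exists and lies in $B_q$. The set of selected pairs is r.e., and we fix an enumeration of it in stages. There are $g+1$ pairs of level $g$, and each of the $g$ indices below $g$ selects at most one of them. Hence:

- **(S1)** On every level, some pair is never selected.
- **(S2)** If $q$ has level $g$ and is never selected, and $W_x$ meets $B_q$ but no other column of level $g$, then $x\ge g$.

A pair $q$ of level $g$ is *settled* if $q$ is selected or $\psi(g)\downarrow$. The set of settled pairs is r.e. as well.

**Theorem 3.** *There is an inclusion-free, 3-shot comparable, 1–1 r.e. class $\mathcal L$, consisting of an indexed family and one further r.e. set, such that the following hold for every oracle $A$.*

- *(a) If $\mathcal L$ is BC$[A]$-learnable, then $A$ computes a diagonally non-recursive function.*
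- *(b) If $\mathcal L$ is Ex$[A]$-learnable, then $K\le_T A$.*

*In particular, $\mathcal L$ is not BC-learnable.*

*Proof.* Throughout, $g$ denotes the level of $q$. If $\psi(g)\downarrow$, let $t(g)$ be the least $t>g$ such that this computation halts within $t$ steps. Otherwise let $t(g)=\infty$. Call $q$ *absorbed* if $t(g)<\infty$ and $q$ has not been selected by stage $t(g)$. Define
$$
\begin{aligned}
C&=\{c_u:u\in\mathbb N\}\cup\{b_{q,u}:q\text{ is absorbed and }u\ne\psi(g)\},\\
C_s&=\{c_u:u<s\}\cup\{b_{q,u}\in C:u<s\text{ and }t(g)\le s\},\\
L_q&=C_g\cup B_q .
\end{aligned}
$$
Let $\mathcal L$ consist of $C$ and all the sets $L_q$.

Since $t(g)>g$, the set $C_s$ meets only columns of level below $s$. The sets $C_s$ are finite and computable from $s$, and they increase to $C$. So $C$ is r.e., and the $L_q$ form an indexed family. If $q$ is not absorbed, then $B_q\cap C=\emptyset$. On the other hand,
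$$L_q\setminus C=\{b_{q,\psi(g)}\}\qquad\text{if $q$ is absorbed.}\tag{1}$$
In either case $L_q\not\subseteq C$. We have $C\not\subseteq L_q$ because $c_g\notin L_q$. For $q'\ne q$ we have $L_q\not\subseteq L_{q'}$ because $B_q\cap L_{q'}$ is finite. Thus $\mathcal L$ is inclusion-free, and listing $C$ and then the $L_q$ gives a one-one numbering.

*The comparator.* Every member of $\mathcal L$ other than $L_q$ meets $B_q$ only inside $C$. We draw two consequences.

First, for a settled pair $q$ we can compute an element $d_q\in B_q\setminus C$. Wait for a stage $s$ such that $t(g)\le s$ or $q$ has been selected by stage $s$. If $t(g)\le s$, take $d_q=b_{q,\psi(g)}$. Otherwise $q$ is not absorbed, and we take $d_q=b_{q,0}$. Then $L_q$ is the only member of $\mathcal L$ containing $d_q$.

Second, an unsettled pair $q$ is neither absorbed nor selected. Together with (S2), this gives
$$L_q\cap L\subseteq C_g\subseteq C_x\quad\text{for every index $x$ of $L_q$ and every }L\in\mathcal L\setminus\{L_q\}.\tag{2}$$

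Now consider the r.e. relations
$$
\begin{aligned}
P(x,y)&\iff W_x\cap W_y\not\subseteq C_{\max(x,y)},\\
Q(x,y)&\iff\text{some settled $q$ satisfies }d_q\in W_x\cup W_y\text{ and }W_x\cup W_y\not\subseteq L_q .
\end{aligned}
$$
The current answer of the comparator is "yes" while $P(x,y)$ has been confirmed and $Q(x,y)$ has not. At all other times it is "no". Its answers form a subsequence of "no, yes, no", so it uses at most three shots.

Let $(x,y)$ be legal. If $W_x=W_y$, then $P(x,y)$ holds because all members of $\mathcal L$ are infinite. Also $Q(x,y)$ fails, because $d_q\in W_x$ implies $W_x=L_q$. So the last answer is "yes".

If $W_x\ne W_y$, then by symmetry we may assume that $W_x=L_q$ for some $q$. If $q$ is settled, then $Q(x,y)$ holds because $\mathcal L$ is inclusion-free. If $q$ is unsettled, then $P(x,y)$ fails by (2). In both cases the last answer is "no".

*Proof of (a).* Let $M$ be an $A$-recursive BC-learner for $\mathcal L$. Fix a locking sequence $\sigma$ for $C$ as in Proposition 1, and fix $s$ with $\mathrm{content}(\sigma)\subseteq C_s$.

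Given $n$, put $g=\langle n,s\rangle$. Since $g\ge s$, the sequence $\sigma$ is over $L_q$ for every $q$ of level $g$. Using $A$, search for one number $u$ and for sequences $\tau_q$, one for each $q$ of level $g$, such that
$$\mathrm{content}(\tau_q)\subseteq L_q\setminus\{b_{q,u}\}\quad\text{and}\quad b_{q,u}\in W_{M(\sigma\tau_q)}.\tag{3}$$
The search succeeds. Indeed, $M$ learns $L_q$ from texts beginning with $\sigma$, so there are sequences $\tau_q$ over $L_q$ with $W_{M(\sigma\tau_q)}=L_q$. For these finitely many sequences, every sufficiently large $u$ satisfies (3). Let $f(n)$ be the number $u$ found by the search. Then $f$ is total and $f\le_T A$.

Suppose that $\varphi_n(n)\downarrow=f(n)=u$, so that $\psi(g)=u$. By (S1), some $q$ of level $g$ is absorbed. By (1) and (3), the sequence $\tau_q$ found for this $q$ is over $C$, while $W_{M(\sigma\tau_q)}$ contains $b_{q,u}\notin C$. This contradicts the choice of $\sigma$. Hence $f$ is diagonally non-recursive.

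*Proof of (b).* Let $M$ be an $A$-recursive Ex-learner for $\mathcal L$. Choose $\sigma$ for $C$ by the second part of Proposition 1, and choose $s$ as before.

Given $n$, put $g=\langle n,s\rangle$. For each $q$ of level $g$, search for a $\tau_q$ over $L_q$ with $M(\sigma\tau_q)\ne M(\sigma)$. It exists because $M$ learns $L_q$ and $W_{M(\sigma)}=C\ne L_q$. Let $f(n)$ be the largest $u$ such that $b_{q,u}$ occurs in $\tau_q$ for some such $q$, or $0$ if there is none. Again $f$ is total and $f\le_T A$.

If $\varphi_n(n)\downarrow$, then some $q$ of level $g$ is absorbed. The sequence $\tau_q$ cannot be over $C$, so by (1) it contains $b_{q,\psi(g)}$. Thus $f(n)\ge\varphi_n(n)$.

Given $e$, compute an $n$ such that $\varphi_n$ on every input simulates $\varphi_e(e)$ and returns its running time. Then $e\in K$ if and only if $\varphi_e(e)$ halts within $f(n)$ steps. Hence $K\le_T A$. ∎

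This answers the second open problem of [8]. A bounded number of anomalies does not help.

**Corollary 1.** *There is a 3-shot comparable 1–1 r.e. class that is not BC$^a$-learnable for any $a\in\mathbb N$.*

*Proof.* Replace each member $L$ of the class $\mathcal L$ of Theorem 3 by $\{\langle x,y\rangle:x\in L,\ y\in\mathbb N\}$. The new class is 1–1 r.e. It is 3-shot comparable, since an index of the new set yields an index of $L$ by projection.

Suppose that the new class has a BC$^a$-learner. Convert a text for $L$ effectively into a text for the corresponding new set, and run the learner on it. Replace each conjecture $e$ by an index of
$$\{x:\langle x,y\rangle\in W_e\text{ for more than $a$ numbers }y\}.$$
If $W_e$ has at most $a$ errors, then this set is $L$. So $\mathcal L$ would be BC-learnable, contrary to Theorem 3. ∎

*Remark.* The order "no, yes, no" of the answers in Theorem 3 is essential. For a one-one numbering, Lemma 1 holds trivially with $Y_{j,i}=\emptyset$. Apart from Lemma 1, the proofs of Lemma 2 and Theorem 1 use the bound on shots only to exclude the answers "no, yes, no". So a 1–1 r.e. class is Ex-learnable whenever it has a comparator whose answers always form a subsequence of "yes, no, yes".

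Theorem 2 of [8] gives a 2-shot comparable r.e. class that is not Ex-learnable. The next result extends this to every oracle that does not compute $K$.

**Theorem 4.** *There is a 2-shot comparable r.e. class that is Ex$[A]$-learnable only if $K\le_T A$.*

*Proof.* Let $H$ consist of all markers and all elements of columns $B_q$ with $q$ settled. Let $H_s$ consist of the markers $c_u$ with $u<s$ and of those $b_{q,u}$ for which $u<s$, the level of $q$ is below $s$, and $q$ is found to be settled within $s$ steps. The finite sets $H_s$ are computable from $s$ and increase to $H$. For $q$ of level $g$ put
$$U_q=\begin{cases}H,&\text{if $q$ is settled;}\\ H_g\cup B_q,&\text{otherwise.}\end{cases}$$
These sets are uniformly r.e., since $H_g\cup B_q\subseteq H$ for settled $q$. The class consists of $H$ and all the $U_q$.

If $q$ is unsettled, then no member other than $U_q$ meets $B_q$, and every index of $U_q$ is at least $g$ by (S2). Of two different members, at least one is a $U_q$ with $q$ unsettled. All members are infinite. Hence, for legal pairs,
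$$W_x=W_y\iff W_x\cap W_y\not\subseteq H_{\max(x,y)}.$$
The right-hand side is r.e. So a comparator can start with "no" and needs at most one change.

Let $M$ be an $A$-recursive Ex-learner for the class. Choose $\sigma$ for $H$ by the second part of Proposition 1, and fix $s$ with $\mathrm{content}(\sigma)\subseteq H_s$. Given $n$, put $g=\langle n,s\rangle$. We claim that $n\notin K$ if and only if there are a pair $q$ of level $g$ and a sequence $\tau$ over $H_g\cup B_q$ with $M(\sigma\tau)\ne M(\sigma)$.

If $n\in K$, then all pairs of level $g$ are settled. Every such $\tau$ is then over $H$ and causes no change. If $n\notin K$, then by (S1) some $q$ of level $g$ is unsettled. The learner must change its conjecture on a text for $U_q\ne H$ that begins with $\sigma$. This proves the claim.

Thus the complement of $K$ is r.e. in $A$, and $K\le_T A$. ∎

Theorems 3 and 4, together with Proposition 3(c), determine the oracles for explanatory learning.

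**Corollary 2.** *For every oracle $A$ the following are equivalent.*

1. *$K\le_T A$.*
2. *Every 2-shot comparable r.e. class is Ex$[A]$-learnable.*
3. *Every 3-shot comparable 1–1 r.e. class is Ex$[A]$-learnable.*

*The same holds with ConsvEx$[A]$ in place of Ex$[A]$.*

Finally we ask how much behaviourally correct learning three shots still guarantee. By Proposition 3(b), it suffices to treat numberings $L_i=W_{h(i)}$ with r.e. tell-tales $E_i$. Let $E_{i,n}$ be the part of $E_i$ enumerated within $n$ steps. For a text $T$, write $D_n=\mathrm{content}(T[n])$ as before. Call $i$ *active at $n$* if $i\le n$ and $E_{i,n}\subseteq D_n$.

**Lemma 3.** *Let $T$ be a text for a member $L$ of the class, and let $m$ be least with $L_m=L$. For almost all $n$, the number $m$ is active at $n$, and every $i<m$ that is active at $n$ satisfies $D_n\not\subseteq L_i$.*

*Proof.* For large $n$, a number $i\le m$ is active if and only if $E_i\subseteq L$. This holds for $i=m$. If it holds for some $i<m$, then $L\not\subseteq L_i$, because $E_i$ is a tell-tale for $L_i\ne L$. An element of $L\setminus L_i$ eventually appears in $T$. ∎

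The next theorem shows that Corollary 1 cannot be extended to finitely many anomalies.

**Theorem 5.** *Every class having a numbering with r.e. tell-tales is BC$^*$-learnable. In particular, this holds for every 3-shot comparable 1–1 r.e. class.*

*Proof.* On input $T[n]$, let $j(s)$ be the least $j$ that is active at $n$ and satisfies $D_n\subseteq L_{j,s}$, if there is one. Conjecture the union of the sets $L_{j(s),s}$ over all $s$ for which $j(s)$ exists.

Let $L$ and $m$ be as in Lemma 3, and let $n$ be large enough for its conclusion. Then $j(s)=m$ for almost all $s$. So the conjecture is the union of $L$ and a finite set. ∎

To avoid these finitely many errors, a learner needs to know how far it can copy one language without leaving another. We now construct a low oracle that supplies such information.

For $v=\langle d,e\rangle$ with $W_e\not\subseteq W_d$, let $r(v)$ be the least $s$ with $W_{e,s}\not\subseteq W_d$. For all other $v$, leave $r(v)$ undefined. The graph $G\subseteq\mathbb N\times\mathbb N$ of $r$ is infinite and recursive in $K$.

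A *claim* is a triple $\gamma=(v,c,p)$ of numbers. Its *interval* is
$$I(\gamma)=\{s>c:\varphi_p(p)\text{ does not halt within $s$ steps}\}.$$
This is an initial segment of $\{c+1,c+2,\ldots\}$. It is decidable uniformly in $\gamma$, and it is finite if and only if $p\in K$.

The claim $\gamma$ is *sound for* $X\subseteq\mathbb N\times\mathbb N$ if no $s\in I(\gamma)$ satisfies $(v,s)\in X$. It is *safe for* $X$ if it is sound for $X$ and $p\in K$. Both properties pass from $X$ to its subsets. If $\gamma=(\langle d,e\rangle,c,p)$ is sound for $G$, then
$$W_{e,c}\subseteq W_d\ \text{ and }\ s\in I(\gamma)\quad\Longrightarrow\quad W_{e,s}\subseteq W_d.\tag{4}$$
Indeed, otherwise $c<r(\langle d,e\rangle)\le s$, which puts $r(\langle d,e\rangle)$ into $I(\gamma)$.

**Lemma 4.** *There is a sequence of claims $\Gamma=(\gamma_0,\gamma_1,\ldots)$ of low Turing degree such that*

- *(a) every claim in $\Gamma$ is sound for $G$;*
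- *(b) for every $v$ in the domain of $r$, the sequence contains a claim $(v,c,p)$ with $p\notin K$.*

The proof controls the jump as in the low basis theorem of Jockusch and Soare [15]. It avoids questions about $G$ by quantifying over a compact space of candidates for $G$, a device familiar from the work of Dzhafarov and Jockusch [6]. The recursion theorem is then used to add claims with infinite intervals.

*Proof.* Let $\Phi_0,\Phi_1,\ldots$ list the oracle machines. For a finite sequence $\alpha$ of claims, $\Phi_e^\alpha(e)\downarrow$ means that the computation halts and queries only entries of $\alpha$. A set $X\subseteq\mathbb N\times\mathbb N$ has *width $k$* if, for every $v$, there are at most $k$ numbers $s$ with $(v,s)\in X$. Thus $G$ has width $1$.

A *promise* is a pair $(e,k)$. The sequence $\alpha$ *keeps* this promise if there is a set $X$ of width $k$, called a *witness*, such that $\Phi_e^{\alpha\beta}(e)\uparrow$ for every finite sequence $\beta$ of claims safe for $X$. The empty sequence $\beta$ is included. We need two facts.

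- **(P1)** The relation "$\alpha$ does not keep $(e,k)$" is r.e.
- **(P2)** If $X$ witnesses that $\alpha$ keeps $(e,k)$, and all claims in $\beta$ are safe for $X$, then $X$ witnesses that $\alpha\beta$ keeps $(e,k)$.

Fact (P2) is immediate from the definition. For (P1), note that the safety of a claim is confirmed by a halting computation and finitely many bits of $X$. A violation of the width bound is also confirmed by finitely many bits. So the sets $X$ that are not witnesses form an effectively open subset of $2^{\mathbb N\times\mathbb N}$, uniformly in $\alpha$, $e$, and $k$. By compactness, the statement that this subset is the whole space is r.e.

Using the oracle $K$, we build a growing finite sequence $\alpha$ and a growing finite set $\Pi$ of promises. Both start empty. At all times, the claims in $\alpha$ will be sound for $G$, and $\alpha$ will keep all promises in $\Pi$. Stage $e$ has two steps.

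*Step 1: deciding the jump.* Let $k=1+\sum_{(e',k')\in\Pi}k'$. Use $K$ to test whether $\alpha$ keeps $(e,k)$. If it does, add $(e,k)$ to $\Pi$. Otherwise, search for a finite sequence $\beta$ such that

- all claims in $\beta$ are safe for $G$,
- $\Phi_e^{\alpha\beta}(e)\downarrow$, and
- $\alpha\beta$ keeps all promises in $\Pi$,

and replace $\alpha$ by $\alpha\beta$. These three conditions are decidable in $K$.

To see that the search succeeds, choose one witness for each promise in $\Pi$, and let $X$ be the union of these witnesses and $G$. Then $X$ has width $k$. Since $\alpha$ does not keep $(e,k)$, some sequence $\beta$ of claims safe for $X$ satisfies $\Phi_e^{\alpha\beta}(e)\downarrow$. Its claims are safe for $G$ and for each chosen witness. By (P2), it meets all three conditions.

*Step 2: adding an infinite interval.* Let $(v,r(v))$ be the $e$-th element of $G$ in a fixed $K$-recursive enumeration. By the recursion theorem with parameters and (P1), we obtain, effectively from $\alpha$, $\Pi$, and $v$, a recursive function $p$ such that for all $c$,
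$$p(c)\in K\iff\text{$\alpha$ followed by $(v,c,p(c))$ fails to keep some promise in }\Pi.\tag{5}$$

We show that $p(c)\notin K$ for all large $c$. For each promise in $\Pi$, choose a witness that $\alpha$ keeps it. These witnesses together contain only finitely many pairs of the form $(v,s)$. Let $c$ be at least as large as all these $s$. If $p(c)\in K$, then $(v,c,p(c))$ is safe for every chosen witness. By (P2), appending it keeps all promises, which contradicts (5).

So we can use $K$ to find a $c\ge r(v)$ with $p(c)\notin K$. Append $(v,c,p(c))$ to $\alpha$. This claim is sound for $G$ because $c\ge r(v)$, and all promises are kept by (5).

The witnesses served only to show that the searches end, so the construction is recursive in $K$. Let $\Gamma$ be the union of the sequences $\alpha$. It satisfies (a) and (b).

If Stage $e$ added a promise, then all later $\alpha$ keep it. Hence $\Phi_e^\alpha(e)\uparrow$ for all of them, and $\Phi_e^\Gamma(e)\uparrow$. Otherwise Stage $e$ ensured that $\Phi_e^\Gamma(e)\downarrow$. Therefore $\Gamma'\le_T K$. ∎

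**Theorem 6.** *There is a low set $A$ such that every class having a numbering with r.e. tell-tales is BC$[A]$-learnable. In particular, every 3-shot comparable 1–1 r.e. class is BC$[A]$-learnable.*

*Proof.* Let $A$ be the graph of the sequence $\Gamma$ from Lemma 4, coded as a set of numbers. On input $T[n]$, the learner reads $\gamma_0,\ldots,\gamma_n$ from its oracle. It conjectures the union of all sets $L_{j,s}$ that satisfy the following conditions.

1. The number $j$ is active at $n$, and $D_n\subseteq L_j$.
2. For every $i<j$ that is active at $n$, some claim $\gamma=(\langle h(i),h(j)\rangle,c,p)$ among $\gamma_0,\ldots,\gamma_n$ satisfies $L_{j,c}\subseteq D_n$ and $s\in I(\gamma)$.

Given $T[n]$ and the finite list of claims, these conditions are r.e. in $j$ and $s$ without an oracle. So the learner can compute an ordinary index of the union.

Let $L$ and $m$ be as in Lemma 3, and let $n$ be large enough for its conclusion. Then no $j<m$ satisfies Condition 1. If $L_{j,s}$ is included for some $j>m$, then Condition 2 applies with $i=m$. It gives $L_{j,c}\subseteq D_n\subseteq L_m$ and $s\in I(\gamma)$, so $L_{j,s}\subseteq L_m$ by (4). Thus the conjecture is a subset of $L$.

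For each $i<m$ with $L\not\subseteq L_i$, Lemma 4(b) provides a claim $(\langle h(i),h(m)\rangle,c,p)$ in $\Gamma$ whose interval contains all $s>c$. Fix these finitely many claims. For large $n$, each of them is among $\gamma_0,\ldots,\gamma_n$ and satisfies $L_{m,c}\subseteq D_n$. By Lemma 3, they cover every $i<m$ that is active at $n$. Hence the conjecture includes $L_{m,s}$ for all large $s$, and so it equals $L$. ∎

The oracle in Theorem 6 cannot be chosen r.e.

**Corollary 3.** *Let $A$ be r.e. Then every 3-shot comparable 1–1 r.e. class is BC$[A]$-learnable if and only if $K\le_T A$.*

*Proof.* Sufficiency follows from Proposition 3(c). For necessity, Theorem 3(a) shows that $A$ computes a diagonally non-recursive function, and Arslanov's criterion applies. ∎

## 5. Conclusions and Open Problems

Theorems 2 and 3 fill the two open entries in the classification of Gao et al. [8]. Together with Theorem 1 and the results of [8], they give the exact number of shots up to which a comparator guarantees behaviourally correct learning. This number is three for indexed families, and two both for 1–1 r.e. classes and for r.e. classes.

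In the two cases where [8] used the oracle $K$, explanatory learning requires it. Behaviourally correct learning needs no oracle in one of these cases, and a low oracle suffices in the other.

We have not characterised all oracles that make every 3-shot comparable 1–1 r.e. class BC-learnable. Each of them computes a diagonally non-recursive function, some are low, and the r.e. ones are exactly the complete sets. Is there a degree-theoretic description of these oracles? In particular, does every oracle that computes a complete extension of Peano arithmetic belong to them? It is also open whether each of them suffices for all numberings with r.e. tell-tales.
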